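# SHARP HÖLDER REGULARITY OF CONSTRAINT MAPPINGS VIA MARGINAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Lipschitzian behavior of the constraint mapping is the standard sufficient condition for Lipschitz continuity of marginal functions. We determine how much of it is necessary when the costs are smooth. Let $F$ be an upper semicontinuous mapping with nonempty compact values from a Banach space into a Hilbert space, and let $r\ge1$. Suppose that every cost of class $C^r$, jointly in the parameter and the decision variable, has a marginal function that is Lipschitz continuous around a given point. We prove that $F$ is then Hölder continuous around this point, with exponent $1/(r^2-r+1)$ for $r\le2$ and $1/(r+1)$ for $r\ge2$. No uniformity with respect to the cost is assumed. The exponent is best possible, even for convex-valued mappings into the plane. Thus Lipschitz continuity of $F$ is necessary for $r=1$ and for no larger $r$. Costs of class $C^\infty$ force some positive exponent, while real-analytic costs force none.

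## 1 Introduction

Much of sensitivity analysis in optimization concerns the *marginal function* and the *solution map*

$$\mu_\varphi(x):=\inf_{y\in F(x)}\varphi(x,y),\qquad S_\varphi(x):=\{y\in F(x)\mid \varphi(x,y)=\mu_\varphi(x)\} \tag{1.1}$$

of a cost $\varphi\colon X\times Y\to\mathbb R$ and a constraint mapping $F\colon X\rightrightarrows Y$. Mordukhovich and Nam [11, Theorems 5.2 and 5.3] considered closed-graph mappings between Asplund spaces and locally Lipschitzian costs. When $S_\varphi$ is inner semicontinuous at $(\bar x,\bar y)$, they estimated the singular subdifferential by the mixed coderivative:

$$\partial^\infty\mu_\varphi(\bar x)\subset D^*_MF(\bar x,\bar y)(0). \tag{1.2}$$

They deduced that a lower semicontinuous $\mu_\varphi$ is Lipschitz continuous around $\bar x$ if $F$ is Lipschitz-like around $(\bar x,\bar y)$ in the sense of Aubin [1]. Neither this condition nor the right-hand side of (1.2) involves $\varphi$, so one assumption on $F$ serves a whole class of costs. We ask *how far this assumption can be weakened if it has to serve only the costs of class $C^r$*.

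Sufficient conditions have a long history; see Gauvin and Dubeau [6] and, more recently, Benko and Mehlitz [3], Bai and Ye [2], and Long et al. [10]. Second-order information was used by Rockafellar [12] to estimate subgradients of optimal values, and by Gfrerer and Klatte [7] to obtain Hölder stability of order $1/2$ for solutions.

The idea of testing a condition on constraints against all objectives is familiar from Gould and Tolle [9]. For marginal functions, the closest converse results known to us are two. Dolecki and Rolewicz [5] characterized the mappings that preserve semicontinuity, complementing the maximum theorem of Berge [4]. Rockafellar [13] showed that the Lipschitz-like property is equivalent to local Lipschitz continuity of $(x,z)\mapsto\operatorname{dist}(z;F(x))$. The latter result tests $F$ by the nonsmooth costs $\|y-z\|$ and requires one Lipschitz constant for all of them. In our question the costs are smooth, and each has its own constant and its own neighborhood.

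The answer is governed by the number

$$q(r):=\begin{cases}r^2-r+1,&1\le r\le2,\\ r+1,&r\ge2.\end{cases} \tag{1.3}$$

Let $X$ be Banach, let $Y$ be Hilbert, and let $F$ be upper semicontinuous with nonempty compact values. We prove that if $\mu_\varphi$ is Lipschitz continuous around $\bar x$ for every $\varphi\in C^r(X\times Y)$, then $F$ is *Hölder continuous of order $1/q(r)$* around $\bar x$. We also prove that *no larger order can be guaranteed*. For instance, all $C^2$ costs have marginal functions that are Lipschitz continuous around $0$ under the constraints

$$|y|\le1,\qquad (y^6-x^2)(y^6-64x^2)\ge0, \tag{1.4}$$

although the feasible set is only $1/3$-Hölder, and $1/3$ is the worst that can happen. For $r=1$ our necessary condition is also sufficient. For $r>1$ it is not, as $F(x)=\{|x|^{1/q(r)}\}$ shows.

Section 2 fixes the setting. Section 3 turns the hypothesis into uniform estimates for short parameter steps. Section 4 combines these steps into the Hölder estimate. Section 5 constructs the extremal mappings, including convex-valued ones, and shows that (1.2) can be strict for all $C^r$ costs at once when $r>1$.

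All spaces are real, and $\mathbb B$ is the closed unit ball of the space at hand. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the points under consideration.

## 2 Preliminaries

Our *standing assumptions* are the following: $X$ is a Banach space, $Y$ is a Hilbert space, and $F\colon X\rightrightarrows Y$ has nonempty compact values near $\bar x$ and is upper semicontinuous at $\bar x$. Then $F$ is bounded near $\bar x$. Moreover, every sequence $y_k\in F(x_k)$ with $x_k\to\bar x$ has a subsequence converging to a point of $F(\bar x)$.

The mapping $F$ is *inner semicontinuous* at $(\bar x,y)$ if $\operatorname{dist}(y;F(x))\to0$ as $x\to\bar x$. It is *Hölder-like of order $\gamma>0$* around $(\bar x,\bar y)\in\operatorname{gph}F$ if there are $\ell\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$F(x)\cap V\subset F(x')+\ell\|x-x'\|^\gamma\mathbb B\quad\text{for all }x,x'\in U. \tag{2.1}$$

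If $V=Y$ can be taken, then $F$ is *Hölder continuous* of order $\gamma$ around $\bar x$. The case $\gamma=1$ gives the Lipschitz-like property and Lipschitz continuity.

For real $r\ge1$, a function is of class $C^r$ if it has continuous Fréchet derivatives up to order $\lfloor r\rfloor$, the last one being locally Hölder of order $r-\lfloor r\rfloor$ when $r\notin\mathbb N$. Let $\|f\|_r$ be the sum of the supremum norms of $f$ and of these derivatives, plus the global Hölder seminorm when $r\notin\mathbb N$. The functions of finite norm form a Banach space $C_b^r$, and $C_b^\infty:=\bigcap_kC_b^k$ is a Fréchet space. For $f\in C_b^\infty$ and $0<\rho\le1$, the mean value inequality gives

$$\big[\,\|D^if\|_\infty\le A\rho^{-i}\ \text{ for }0\le i\le\lfloor r\rfloor+1\,\big]\ \Longrightarrow\ \|f\|_r\le CA\rho^{-r}. \tag{2.2}$$

With each $r$ we associate the numbers

$$\alpha:=\min\{r-1,1\},\qquad p:=1+\alpha\le r,\qquad q:=r+\alpha^2=q(r). \tag{2.3}$$

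Given $1\le r\le\infty$, we call $F$ *$C^r$-stable at $\bar x$* if $\mu_\varphi$ is Lipschitz continuous around $\bar x$ for every $\varphi\in C^r(X\times Y)$. We call $F$ *$C^r$-stable at $(\bar x,\bar y)\in\operatorname{gph}F$* if this is required only for the costs with $S_\varphi(\bar x)=\{\bar y\}$.

The following known facts are needed only for the corollaries. Assertion (i) goes back to [11, Theorem 5.3] and follows in this form from [10, Theorem 4.12]. For assertion (ii) and the notions involved, see [11, Theorem 2.1].

**Theorem 2.1 (known Lipschitzian criteria).**

(i) *If $F$ is Lipschitz-like around $(\bar x,y)$ for every $y\in F(\bar x)$, then $\mu_\varphi$ is Lipschitz continuous around $\bar x$ for every locally Lipschitzian $\varphi$.*

(ii) *If $X$ is Asplund and $\operatorname{gph}F$ is closed, then $F$ is Lipschitz-like around $(\bar x,\bar y)$ exactly when $D_M^*F(\bar x,\bar y)(0)=\{0\}$ and $F$ is partially sequentially normally compact (PSNC) at $(\bar x,\bar y)$. The PSNC property is automatic in finite dimensions.*

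## 3 Test Costs and Local Estimates

In this section $1\le r<\infty$, and $F$ is $C^r$-stable at $(\bar x,\bar y)$. After a translation and a dilation, we have $(\bar x,\bar y)=(0,0)$ and $F(x)\subset\mathbb B$ for all $x$ near $0$.

Fix $\chi\in C_b^\infty(Y)$ that is a nonincreasing function of $\|y\|$, equals $1$ for $\|y\|\le1/2$, and vanishes for $\|y\|\ge1$. Let $\mathcal P$ be the convex cone of all $\psi\in C_b^\infty(X\times Y)$ that vanish near $(0,0)$ and satisfy $\psi(0,\cdot)\ge0$. We use costs of the form

$$\theta(x,y)=\psi(x,y)+\sigma\langle\xi,x\rangle\langle\eta,y\rangle^j,\qquad \sigma\in\{-1,0,1\},\quad j\in\{1,\dots,\lceil r\rceil+1\}, \tag{3.1}$$

where $\xi\in X^*$ and $\eta\in Y$. The first lemma adapts the Baire category proof of the uniform boundedness principle.

**Lemma 3.1 (uniform bound for test costs).** *There are $a,\varepsilon\in(0,1)$, $L>0$, $\xi_0\in X^*$, and $\eta_0\in Y$ with the following property. Call (3.1) a test cost if*

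$$\psi\in\mathcal P,\qquad\|\psi\|_r\le\varepsilon,\qquad\|\xi-\xi_0\|\le\varepsilon,\qquad\|\eta-\eta_0\|\le\varepsilon.$$

*Then for every test cost $\theta$, all $u,u'\in a\mathbb B$, and every $v\in F(u)\cap a\mathbb B$, there is $v'\in F(u')\subset\mathbb B$ with*

$$\theta(u,v')\le\theta(u,v)+L\|u-u'\|. \tag{3.2}$$

**Proof.** Let $\mathcal K$ be the closure of $\mathcal P$ in $C_b^r$, and consider the complete metric space $Z:=\mathcal K\times X^*\times Y$. For large $N\in\mathbb N$, let $E_N$ consist of the triples $(\psi,\xi,\eta)\in Z$ for which all the finitely many costs (3.1) have $N$-Lipschitz marginal functions on $N^{-1}\mathbb B$. Convergence in $Z$ implies uniform convergence of these costs on $\mathbb B\times\mathbb B$, so $E_N$ is closed.

The sets

$$G_k:=\Big\{(\psi,\xi,\eta)\in Z\ \Big|\ \inf_{\|y\|\ge1/k}\psi(0,y)>0\Big\},\qquad k\in\mathbb N,$$

are open. They are dense, since we may add to $\psi$ a small positive multiple of $1-\chi(ky)$. If a triple lies in every $G_k$, then each of its costs (3.1) satisfies $S_\theta(0)=\{0\}$, and so the triple lies in some $E_N$ by stability. By the Baire theorem, some $E_N$ has an interior point $(\psi_1,\xi_0,\eta_0)$, and we may take $\psi_1\in\mathcal P$.

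Let $\psi_1$ vanish on $a_1\mathbb B\times a_1\mathbb B$, and put $\psi_0:=\psi_1+\tau(1-\chi(y/a_1))$. For small $\tau>0$, the triple $(\psi_0,\xi_0,\eta_0)$ is still interior to $E_N$. If $\|y\|\ge a_1$, then $\psi_0(x,y)\ge\tau-\|\psi_1\|_1\|x\|$. Hence there is $a\in(0,1/N)$ such that

$$\psi_0\ge0\ \text{ on }a\mathbb B\times Y,\qquad\psi_0=0\ \text{ on }a\mathbb B\times a\mathbb B.$$

Since $\mathcal K$ is a convex cone, for small $\varepsilon$ the function $\mu_{\psi_0+\theta}$ is $N$-Lipschitz on $a\mathbb B$ for every test cost $\theta$. Taking $v'\in S_{\psi_0+\theta}(u')$, we obtain

$$\theta(u',v')\le\mu_{\psi_0+\theta}(u')\le\mu_{\psi_0+\theta}(u)+N\|u-u'\|\le\theta(u,v)+N\|u-u'\|.$$

The functions $\theta(\cdot,y)$, for test costs $\theta$ and $y\in\mathbb B$, have a common Lipschitz constant. This gives (3.2). $\triangle$

Next we construct test costs with a well at a prescribed point $v\ne0$. The well must be present at the parameter $u$ and absent at the parameter $0$. This limits its depth, and hence the length of the step that we can control.

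**Lemma 3.2 (short steps).** *There are $a,c_0\in(0,1)$ and $C_0>0$ with the following property. Let $u,u'\in a\mathbb B$ and $v\in F(u)\cap a\mathbb B$, and suppose that*

$$t:=\|u\|>0,\qquad s:=\|v\|>0,\qquad\delta:=\|u-u'\|\le c_0s^\alpha\min\{t,s^q\}.$$

*Then $\operatorname{dist}(v;F(u'))\le C_0(\delta s^{p-r})^{1/p}$.*

**Proof.** We use the data of Lemma 3.1, which remains valid when $a$ is decreased. The constants $c,C$ below do not depend on $a$ or $c_0$. Assume that $\delta>0$.

*Case 1: $r\le2$.* Here $p=r$ and $\delta\le c_0s^r\min\{1,t/s\}$. Choose $x^*\in X^*$ with $\|x^*\|=1$ and $\langle x^*,u\rangle=t$. For a constant $A$ to be fixed, put

$$h:=2L\delta,\qquad\rho:=(Ah)^{1/r},\qquad\nu(x):=\frac{\arctan(\langle x^*,x\rangle/s)}{\arctan(t/s)},$$

$$\theta(x,y):=h\Big[(1-\nu(x))\,\chi\Big(\frac{2(y-v)}s\Big)-\chi\Big(\frac{y-v}\rho\Big)\Big].$$

If $2ALc_0\le2^{-r}$, then $\rho\le s/2$ and therefore $\theta\in\mathcal P$. Since $\arctan(t/s)\ge\frac\pi4\min\{1,t/s\}$, it follows from (2.2) that

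$$\|\theta\|_r\le C\big(hs^{-r}\max\{1,s/t\}+h\rho^{-r}\big)\le C(2Lc_0+1/A).$$

Fix $A$ large and then $c_0$ small. Then $\theta$ is a test cost with $\sigma=0$, and $\theta(u,y)=-h\chi((y-v)/\rho)$. By (3.2), some $v'\in F(u')$ satisfies $\theta(u,v')\le-h/2$. Thus $\|v'-v\|\le\rho=(2AL\delta)^{1/r}$.

*Case 2: $r>2$.* Here $\alpha=1$, $p=2$, and $q=r+1$. Let $j$ be the least positive integer with $ts^j\le s^{r+1}$. Then $j\le\lceil r\rceil+1$, and minimality gives

$$s\min\{t,s^q\}\le ts^j\le s^{r+1}. \tag{3.3}$$

Choose $\xi$ and $\eta$ within distance $\varepsilon$ of $\xi_0$ and $\eta_0$ such that $|\langle\xi,u\rangle|\ge\varepsilon t$ and $|\langle\eta,v\rangle|\ge\varepsilon s$. Select $\sigma=\pm1$ so that the polynomial

$$b(y):=\sigma\langle\xi,u\rangle\langle\eta,y\rangle^j$$

is negative at $v$, and put $H:=-b(v)$. We have $cts^j\le H\le Cts^j$ and $|b(y)|\le Ct\|y\|^j$. Also $\|D^ib\|\le Cts^{j-i}$ on $2s\mathbb B$ for all $i$. Hence there is $\lambda\in(0,1/4)$, independent of $u,v$, and $a$, such that

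$$|b|\le H/4\ \text{ on }\lambda s\mathbb B,\qquad b\le-H/2\ \text{ on }v+\lambda s\mathbb B. \tag{3.4}$$

Define

$$W(y):=\chi\Big(\frac y2\Big)\Big[1-\chi\Big(\frac y{\lambda s}\Big)\Big]\|y\|^{r-2}\|y-v\|^2,\qquad\zeta(y):=\chi\Big(\frac{y-v}{\lambda s}\Big).$$

On the support of $W$ we have $\lambda s/2\le\|y\|\le2$. The Leibniz rule therefore gives $\|D^iW(y)\|\le C\|y\|^{r-i}$ for $i\le\lfloor r\rfloor+1$, and it follows that $\|W\|_r\le C$. Indeed, to bound the Hölder quotient of $D^{\lfloor r\rfloor}W$ at $y,y'$, use the mean value inequality if $\|y-y'\|\le\|y\|/2$, and bound the two values separately otherwise.

Fix $\varepsilon'>0$, independent of $u,v$, and $a$, with $\varepsilon'\|W\|_r\le\varepsilon/2$, and put

$$\psi(x,y):=\varepsilon'W(y)-\zeta(y)\big(b(y)+H/2\big).$$

By (3.4) we have $\psi\in\mathcal P$. By (2.2) and (3.3), the second term has norm at most $Cts^{j-r}\le Ca$. So for small $a$ the corresponding function (3.1) is a test cost. It satisfies

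$$Q(y):=\theta(u,y)-\theta(u,v)=\varepsilon'W(y)+(1-\zeta(y))\big(b(y)+H/2\big).$$

We estimate $Q$ on three regions that cover $\mathbb B$.

(a) If $\|y\|\le\lambda s$, then $\zeta(y)=0$, and $Q(y)\ge H/4$ by (3.4).

(b) If $\|y\|\ge\lambda s$ and $\|y-v\|\ge\lambda s/2$, then $\|y\|\le(1+2/\lambda)\|y-v\|$, and so $W(y)\ge c\|y\|^r$. Moreover,

$$|b(y)|+H\le Ct\|y\|^j\le Ca\|y\|^r.$$

For $j\ge r$ the last inequality follows from $t\le a$. For $j<r$ it follows from $t\|y\|^{j-r}\le Cts^{j-r}\le Cs$. Thus $Q(y)\ge H$ when $a$ is small.

(c) If $\|y-v\|\le\lambda s/2$, then $\zeta(y)=1$ and $Q(y)\ge\varepsilon'(s/2)^{r-2}\|y-v\|^2$.

By (3.2), some $v'\in F(u')$ satisfies $Q(v')\le L\delta$. By (3.3), we have $L\delta\le Lc_0ts^j<H/4$ for small $c_0$. Hence $v'$ lies in region (c), and $\|v'-v\|^2\le C\delta s^{2-r}$. $\triangle$

Points very close to $\bar y$ are handled by the last lemma.

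**Lemma 3.3 (distance from the reference point).** *Put $d(x):=\operatorname{dist}(0;F(x))$. Then $d^p$ is Lipschitz continuous around $0$.*

**Proof.** For $r>1$, the function $d^p$ is the marginal function of the $C^r$ cost $\|y\|^p$.

Let $r=1$. The cost $\|y\|^2$ shows that $d(x)\to0$ as $x\to0$. If the assertion fails, there are $x_k,x_k'\to0$ such that $a_k:=d(x_k)$ and $b_k:=d(x_k')$ satisfy $b_k-a_k>4^k\|x_k-x_k'\|$. Define

$$g(\tau):=\int_0^\tau\sum_{k=1}^\infty2^{-k}\min\{1,w/b_k\}\,dw,\qquad\tau\ge0.$$

This function is strictly increasing and of class $C^1$, with $g'(0)=0$. Thus $g(\|y\|)$ is a $C^1$ cost with the unique minimizer $0$ and the marginal function $g\circ d$. However,

$$g(b_k)-g(a_k)\ge2^{-k-1}(b_k-a_k)>2^{k-1}\|x_k-x_k'\|,$$

which contradicts stability. $\triangle$

## 4 Hölder Regularity of Constraint Mappings

We now prove the main result, first at a point of the graph. The standing assumptions of Section 2 remain in force.

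**Theorem 4.1 (Hölder-like property from smooth costs).** *Let $1\le r<\infty$, and let $F$ be $C^r$-stable at $(\bar x,\bar y)$. Assume that $F$ is inner semicontinuous at $(\bar x,y)$ for all $y\in F(\bar x)$ near $\bar y$. Then $F$ is Hölder-like of order $1/q(r)$ around $(\bar x,\bar y)$.*

**Proof.** Normalize as in Section 3, and take $a,c_0,C_0$ from Lemma 3.2. Decrease $a$ so that $d^p$ is Lipschitz on $a\mathbb B$ and $F$ is inner semicontinuous at $(0,z)$ for all $z\in F(0)\cap a\mathbb B$. Put

$$K_0:=C_0(2/c_0)^{\alpha/p},\qquad K:=1+2K_0\sum_{i=0}^\infty2^{-i/p}.$$

Take distinct $x,x'\in a\mathbb B$ so close to $0$ that $R:=(2\|x-x'\|)^{1/q}$ satisfies $KR\le a/2$. Let $y\in F(x)$ with $\|y\|\le a/2$. It suffices to show that $\operatorname{dist}(y;F(x'))\le CR$.

If $\|y\|\le(K+1)R$, then Lemma 3.3 gives $d(x')^p\le\|y\|^p+CR^q\le CR^p$, and we are done. We may therefore assume that

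$$y+KR\,\mathbb B\subset\Omega:=\{z\in Y\mid R\le\|z\|\le a\}. \tag{4.1}$$

Call a segment $[u,u']\subset a\mathbb B$ *admissible* if its length $\Delta$ satisfies

$$0<\Delta\le\min\{R^q,\operatorname{dist}(0;[u,u'])\}.$$

We claim that for such a segment and for $e:=K_0R(\Delta/R^q)^{1/p}$,

$$\big[\,v\in F(u),\ \ v+e\mathbb B\subset\Omega\,\big]\ \Longrightarrow\ \operatorname{dist}(v;F(u'))\le e. \tag{4.2}$$

To see this, divide the segment into $n:=\lceil1/(c_0R^\alpha)\rceil\le2/(c_0R^\alpha)$ parts of length $\delta=\Delta/n\le c_0R^\alpha\Delta$. At every division point we have $t\ge\Delta$. As long as the current feasible point lies in $\Omega$, we also have $s\ge R$ and $s^q\ge\Delta$. Lemma 3.2 then provides a feasible point for the next parameter at distance at most $C_0(\delta R^{p-r})^{1/p}$, since $p\le r$. The sum of $n$ such bounds is

$$C_0n^{\alpha/p}(\Delta R^{p-r})^{1/p}\le K_0\big(\Delta R^{p-r-\alpha^2}\big)^{1/p}=e.$$

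By induction the points stay in $v+e\mathbb B\subset\Omega$, which proves (4.2).

If $\|x\|\ge R^q$, then $[x,x']$ is admissible, and (4.2) finishes the proof. Otherwise $\|x\|,\|x'\|\le2R^q$, and we pass from $x$ to $x'$ through the origin.

For $x\ne0$, the segments $[2^{-i}x,2^{-i-1}x]$, $i\ge0$, are admissible and have length at most $2^{-i}R^q$. Starting with $y_0:=y$, we obtain from (4.2) points $y_i\in F(2^{-i}x)$ with $\|y_{i+1}-y_i\|\le K_02^{-i/p}R$. They converge to some $z\in F(0)$ with $\|z-y\|\le(K-1)R/2$. For $x=0$ put $z:=y$.

If $x'=0$, we are done. Otherwise, inner semicontinuity at $(0,z)$ gives $m\in\mathbb N$ and a point of $F(2^{-m}x')$ within distance $R$ of $z$. Apply (4.2) successively to $[2^{-i-1}x',2^{-i}x']$ for $i=m-1,\dots,0$. All the displacement bounds used add up to at most $KR$, so (4.1) justifies every application of (4.2). We arrive at a point of $F(x')$ within distance $KR$ of $y$. $\triangle$

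The assumption on nearby points $y$ cannot be omitted. The mapping with $F(0)=[-1,1]$ and $F(x)=\{0\}$ for $x\ne0$ is $C^1$-stable at $(0,0)$, but it is not Hölder-like there. When all costs are allowed, the assumption holds automatically.

**Theorem 4.2 (Hölder continuity from smooth costs).**

(i) *If $1\le r<\infty$ and $F$ is $C^r$-stable at $\bar x$, then $F$ is Hölder continuous of order $1/q(r)$ around $\bar x$.*

(ii) *If $F$ is $C^\infty$-stable at $\bar x$, then $F$ is Hölder continuous of some positive order around $\bar x$.*

**Proof.** In both cases, the cost $\|y-z\|^2$ shows that $F$ is inner semicontinuous at $(\bar x,z)$ for each $z\in F(\bar x)$.

For (i), apply Theorem 4.1 at every point of $F(\bar x)$, and cover this compact set by finitely many open neighborhoods $V$ from (2.1). By upper semicontinuity, their union contains $F(x)$ for all $x$ near $\bar x$. This proves (i).

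For (ii), fix $\bar y\in F(\bar x)$ and normalize as in Section 3. Repeat the proof of Lemma 3.1 with $\sigma=0$ only, taking the closure of $\mathcal P$ in the Fréchet space $C_b^\infty$. Every neighborhood of zero in this space contains a set $\{\|\psi\|_k\le\varepsilon\}$ with an integer $k\ge2$. Hence, for some such $k$ and $\varepsilon$, inequality (3.2) holds for all $\theta\in\mathcal P$ with $\|\theta\|_k\le\varepsilon$.

Now replace the numbers (2.3) by

$$r=p=k,\qquad\alpha=k-1,\qquad q=k+(k-1)^2.$$

Case 1 of Lemma 3.2 uses only $p=r$, $\alpha=r-1$, and $q\ge1$, so it proves that lemma for these values. Lemma 3.3 holds because $d^2$ is Lipschitz around $0$ and $k\ge2$. Besides these lemmas, the proof of Theorem 4.1 needs only the relations $p=1+\alpha\le r$ and $q=r+\alpha^2$. Thus $F$ is Hölder-like of some order around $(\bar x,\bar y)$. Take a finite cover as in (i) and the least of the resulting orders. $\triangle$

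For $r=1$ we obtain a converse to the Lipschitzian criterion of [11].

**Corollary 4.3 (characterization by $C^1$ costs).** *The following are equivalent:*

(a) *$F$ is Lipschitz continuous around $\bar x$.*

(b) *$\mu_\varphi$ is Lipschitz continuous around $\bar x$ for every locally Lipschitzian $\varphi$.*

(c) *$F$ is $C^1$-stable at $\bar x$.*

*If $X$ is Asplund and $\operatorname{gph}F$ is closed, they hold exactly when $D_M^*F(\bar x,y)(0)=\{0\}$ and $F$ is PSNC at $(\bar x,y)$ for all $y\in F(\bar x)$.*

**Proof.** Combine Theorem 2.1 with Theorem 4.2(i), noting that $q(1)=1$. $\triangle$

## 5 Sharpness of the Exponent

The exponent $1/q(1)=1$ clearly cannot be raised, so let $1<r<\infty$. Our examples rest on the following observations.

**Lemma 5.1 (estimates at minimizers).** *Let $F\colon\mathbb R\rightrightarrows\mathbb R^n$ be compact-valued and Hausdorff continuous near $0$, with $0\in F(x)$ for all small $x$. Let $\varphi\in C^r$, and put $\psi(y):=\varphi(0,y)-\varphi(0,0)$.*

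(i) *For small $t=|x|$ and all $y\in S_\varphi(x)$, we have*

$$\psi(y)\le Ct\|y\|^\alpha,\qquad\|\nabla_y\varphi(x,y)-\nabla\psi(y)\|\le Ct^\alpha. \tag{5.1}$$

*If $0\notin S_\varphi(0)$, these points $y$ are bounded away from $0$.*

(ii) *Suppose that for each small $x\ne0$ there is a differentiable selection $z(\cdot)$ of $F$ near $x$ with $z(x)\in S_\varphi(x)$ and $|\langle\nabla_y\varphi(x,z(x)),z'(x)\rangle|\le C$. Then $\mu_\varphi$ is Lipschitz continuous around $0$.*

**Proof.** By the maximum theorem, $\mu_\varphi$ is continuous and $S_\varphi$ is upper semicontinuous near $0$. This gives the last claim of (i). The gradient of $\varphi$ is $\alpha$-Hölder on bounded sets, which gives the second estimate in (5.1). Since $\varphi(x,y)\le\varphi(x,0)$, we also have

$$\psi(y)\le\int_0^x\big[\partial_x\varphi(w,0)-\partial_x\varphi(w,y)\big]\,dw\le Ct\|y\|^\alpha.$$

In (ii), the function $\varphi(\cdot,z(\cdot))$ majorizes $\mu_\varphi$ near $x$ and agrees with it at $x$. Hence

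$$\limsup_{x'\to x}\frac{\mu_\varphi(x')-\mu_\varphi(x)}{|x'-x|}\le C\quad\text{for all small }x\ne0.$$

By the mean value inequality for Dini derivatives, $\mu_\varphi$ is Lipschitz on each side of $0$. By continuity, it is Lipschitz around $0$. $\triangle$

We need three more elementary facts. First, since $q(1-\alpha)=1-\alpha^3\le1$,

$$st^\alpha\le(s^q)^{1-\alpha}t^\alpha\le t+s^q\quad\text{for }s\in[0,1],\ t\ge0. \tag{5.2}$$

Second, suppose that $f\ge0$ and $|f'(\tau)-f'(0)|\le M|\tau|^\alpha$ on $[-e,e]$. Expanding $f(\pm e)\ge0$ gives an inequality of the type used by Glaeser [8]:

$$|f'(0)|\le f(0)/e+Me^\alpha. \tag{5.3}$$

Third, the Taylor polynomial $P$ of $\psi$ at $0$ of degree $\lceil r\rceil-1$ satisfies, near $0$,

$$\|D^i(\psi-P)(y)\|\le C\|y\|^{r-i}\quad\text{for integers }0\le i<r. \tag{5.4}$$

For integer $r$, these facts and the next two proofs apply equally to the larger class $C^{r-1,1}$.

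**Theorem 5.2 (exact exponent on the line).** *Let $h(x):=|x|^{1/q(r)}$ and*

$$F(x):=\big\{y\in[-1,1]\ \big|\ |y|\notin(h(x),2h(x))\big\},\qquad x\in\mathbb R. \tag{5.5}$$

*Then $F$ is $C^r$-stable at $0$, but it is not Hölder-like around $(0,0)$ of any order greater than $1/q(r)$.*

**Proof.** For small $x$, the point $3h(x)/2\in F(0)$ is at distance $h(x)/2$ from $F(x)$. This proves the second assertion.

Fix $\varphi\in C^r$, a small $x\ne0$, and $y\in S_\varphi(x)$. Put $t:=|x|$ and $s:=|y|$. We verify the hypothesis of Lemma 5.1(ii). If $s\notin\{h(x),2h(x)\}$, take the constant selection $z\equiv y$. By Lemma 5.1(i), this covers all small $x$ unless $0\in S_\varphi(0)$.

It remains to treat the case where $\psi\ge0$ on $[-1,1]$ and $s\in\{h(x),2h(x)\}$. Take $z(x'):=y\,h(x')/h(x)$, so that $|z'(x)|\le s/t$. Since $s^q\le2^qt$, estimates (5.1) and (5.2) reduce our task to showing that

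$$s|\psi'(y)|\le Ct. \tag{5.6}$$

Suppose that $P\ne0$, and let $m<r$ be the least degree occurring in $P$. By (5.4), we have $\psi(y)\ge cs^m$ and $|\psi'(y)|\le Cs^{m-1}$ for small $s$. Hence $s|\psi'(y)|\le C\psi(y)\le Ct$ by (5.1).

Suppose that $P=0$. Then $\psi'$ is $\alpha$-Hölder on $[-2s,2s]$ with constant $Cs^{r-p}$. This is immediate for $r\le2$ and follows from (5.4) with $i=2$ for $r>2$. Apply (5.3) to $\psi(y+\cdot)$ with $e=s^p$. Together with (5.1), it gives

$$s|\psi'(y)|\le s^{-\alpha}\psi(y)+Cs^{1+r-p+p\alpha}\le C(t+s^q)\le Ct.$$

Thus (5.6) holds in both cases. $\triangle$

The mapping (5.5) has gaps in its values. The next result shows that convexity of the values does not improve the exponent.

**Theorem 5.3 (sharpness for convex values).** *Let $1<\beta<1+1/r$ and $q=q(r)$. For $\kappa\in(0,1]$, define*

$$g(x,y_1):=|y_1|^\beta\Big(1+\frac{\kappa|x|}{|x|+|y_1|^q}\Big),\qquad g(0,0):=0,$$

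$$F(x):=\{(y_1,y_2)\in\mathbb R^2\mid|y_1|\le1,\ \ g(x,y_1)\le y_2\le3\}.$$

*If $\kappa$ is small, then $F$ is Hausdorff continuous, and its values are compact convex sets with nonempty interior. It is $C^r$-stable at $0$, but it is not Hölder-like around $(0,0)$ of any order greater than $\beta/q(r)$.*

**Proof.** The function $g$ is continuous and satisfies $0\le g\le2$ for $|y_1|\le1$. So $F$ is Hausdorff continuous, with compact values that contain $0$ and have nonempty interior.

Write $t:=|x|$, $s:=|y_1|$, and $w:=t/(t+s^q)$ for $s>0$. Then $s\,\partial_sw=-qw(1-w)$, and $s^2\partial_s^2w$ is bounded in terms of $q$ alone. Consequently,

$$|\partial_sg|\le Cs^{\beta-1},\qquad\partial_s^2g\ge s^{\beta-2}\big(\beta(\beta-1)-C\kappa\big).$$

Fix $\kappa$ so small that the last expression is positive. Then $g(x,\cdot)$ is convex, and it is Lipschitz on $[-1,1]$ uniformly in $x$.

For $x=s^q$, the point $(s,s^\beta)\in F(0)$ violates the inequality $g(x,y_1)\le y_2$ by $\kappa s^\beta/2$. Its distance from $F(x)$ is therefore at least $cs^\beta=c|x|^{\beta/q}$. This proves the last assertion.

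To prove stability, fix $\varphi\in C^r$, a small $x\ne0$, and $y\in S_\varphi(x)$. If $y_1=0$ or $y_2>g(x,y_1)$, use the constant selection in Lemma 5.1(ii). Otherwise use $z(x'):=(y_1,g(x',y_1))$, whose velocity at $x$ is vertical and has length

$$\frac{\kappa s^{\beta+q}}{(t+s^q)^2}\le\frac{s^\beta}{t+s^q}.$$

This is bounded when $s$ is bounded away from $0$. Since $s\le\|y\|\le3s$, Lemma 5.1(i) lets us assume that $s$ is small and that $0\in S_\varphi(0)$, so that $\psi\ge0$ on $F(0)$. By (5.1) and (5.2), it remains to show that

$$s^\beta|\partial_2\psi(y)|\le C(t+s^q), \tag{5.7}$$

where $\partial_2$ denotes differentiation in $y_2$.

The point $y$ lies on the segment $T:=\{y_1\}\times[s^\beta,3s^\beta]\subset F(0)$. Assign to the monomial $y_1^iy_2^l$ the weight

$$i+\beta l=(i+l)+(\beta-1)l.$$

Different monomials of $P$ have different weights, because $0\le(\beta-1)l<1$ for $l<r$. On $T$, a monomial of weight $\omega$ has absolute value comparable to $s^\omega$, and its $k$th derivative in $y_2$ is $O(s^{\omega-k\beta})$. Let $m$ be the least weight occurring in $P$, with $m=\infty$ if $P=0$.

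If $m<r$, a single monomial dominates both the others and the remainder in (5.4). Thus $\psi(y)\ge cs^m$ and

$$s^\beta|\partial_2\psi(y)|\le C(s^m+s^{\beta+r-1})\le C\psi(y)\le Ct.$$

If $m\ge r$, then $\partial_2\psi$ is $\alpha$-Hölder on $T$ with constant $M=Cs^{r-p\beta}$. For $r\le2$ this holds because $r-p\beta<0$. For $r>2$ it holds because $|\partial_2^2\psi|\le C(s^{r-2\beta}+s^{r-2})$ on $T$. Put $e:=\kappa ws^{\beta+\alpha}$. Since $y_2=s^\beta(1+\kappa w)$, both points $y\pm(0,e)$ lie in $T$. Now (5.3) and (5.1) give

$$s^\beta|\partial_2\psi(y)|\le\frac{Ct}{\kappa w}+Cs^{\beta+r-p\beta+\alpha\beta+\alpha^2}\le C(t+s^q),$$

because $t/w=t+s^q$ and $\beta+\alpha\beta=p\beta$. This proves (5.7). $\triangle$

Since $\beta$ may be arbitrarily close to $1$, Theorems 4.1 and 4.2(i) are sharp within the class of convex-valued mappings into $\mathbb R^2$.

**Corollary 5.4 (separation of the classes of costs).** *Let $1<r<\infty$.*

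(i) *The mapping of Theorem 5.2 is $C^r$-stable at $0$ and is not $C^{r'}$-stable there for any $r'\in[1,r)$.*

(ii) *No single Hölder order is valid for all $C^\infty$-stable mappings.*

(iii) *There is a compact-valued mapping $F\colon\mathbb R\rightrightarrows\mathbb R$, continuous near $0$ and not Hölder continuous of any order around $0$, such that $\mu_\varphi$ is Lipschitz continuous around $0$ for every real-analytic $\varphi$.*

(iv) *For the mapping of Theorem 5.2, and for that of Theorem 5.3 with $\beta<q(r)$, we have*

$$D_M^*F(0,0)(0)=\mathbb R,\qquad\text{while}\qquad\partial^\infty\mu_\varphi(0)=\{0\}\ \text{ for every }\varphi\in C^r.$$

**Proof.** Assertion (i) follows from Theorems 4.2(i) and 5.2, since $q(\cdot)$ is strictly increasing. Assertion (ii) follows from Theorem 5.2, since $q(r)\to\infty$.

For (iii), use (5.5) with $h(0):=0$ and $h(x):=1/\log(1/|x|)$ for small $x\ne0$. Follow the proof of Theorem 5.2. The distance $h(x)/2$ rules out every Hölder order, and the selection still satisfies $|z'(x)|\le s/t$. Estimates (5.1) now hold with $\alpha=1$. An analytic $\psi$ either vanishes near $0$ or has a nonzero Taylor term, so $s|\psi'(y)|\le C\psi(y)\le Cts$ in the case that remains to be treated. Hence $|\partial_y\varphi(x,y)|\le Ct$, and Lemma 5.1(ii) applies.

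In (iv), the mappings have closed graphs and are not Lipschitz-like around $(0,0)$. By Theorem 2.1(ii), the cone $D_M^*F(0,0)(0)\subset\mathbb R$ is nontrivial. It is symmetric because $F(-x)=F(x)$. Finally, a locally Lipschitzian function has trivial singular subdifferential. $\triangle$

These examples depend on the absence of uniformity in the cost. Suppose that the marginal functions of the $C^r$ costs $\|y-z\|^p$, for $z$ near $\bar y$, had a common Lipschitz constant on a common neighborhood of $\bar x$. Taking $z\in F(x)$ would then give the Hölder-like property of order $1/p$, which exceeds $1/q(r)$ for every $r>1$. Thus $C^r$-stability does not imply uniform Lipschitz bounds, even over this simple family of costs.

The extremal behavior already occurs in polynomial programming. For an integer $r\ge2$ and $q=r+1$, the mapping of Theorem 5.2 is the feasible set of the system

$$y^2\le1,\qquad(y^{2q}-x^2)(y^{2q}-4^qx^2)\ge0,$$

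which is (1.4) when $r=2$. Its optimal value is Lipschitz continuous around $0$ for every cost of class $C^r$, and fails to be so for some cost of class $C^{r-1}$.
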